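# The Price of Sequential Concavity Information in Contextual Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape constraints are a natural way to bring domain knowledge into a contextual bandit. Li and Laber (2026) study a Gaussian Process (GP) spline model in which the decision maker learns, as each context arrives, that the reward is concave in the action at that context. They state a regret bound of order $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain. This paper shows that, conditional on the concavity information being true, no algorithm attains that bound in general. With $J$ basis functions, the optimal worst-case regret is $(J\gamma_T)^{1/4}T^{3/4}$ up to a logarithm. We also determine the optimal regret, kernel by kernel, for a family of fixed product priors. For a linear kernel times a Matérn kernel on $[0,1]^d$ it is $\widetilde\Theta(T^{(\nu+2d)/(2\nu+2d)})$, which is the usual rate with the dimension doubled. The upper bounds come from an algorithm that inflates the prior and uses concavity only for exploration. The UCB algorithm of Li and Laber can suffer linear regret for every choice of its confidence parameter.

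## 1 INTRODUCTION

In dosing and pricing problems, a decision maker observes a context and then chooses a continuous action. GP models are popular for such problems because they give simple algorithms with Bayesian regret $\widetilde O(\sqrt{T\gamma_T})$ (Srinivas et al., 2010; Krause and Ong, 2011). When the reward is also concave in the action, one would like to condition the GP on this fact and keep the guarantee.

Li and Laber (2026) propose a way to do so. Their concave spline GP (CSGP) turns concavity into sign constraints on spline coefficients. Because the set of feasible contexts is unknown, they impose the constraints only at the contexts observed so far. They state that the resulting algorithm, CSGP-UCB, keeps the unconstrained regret bound, and they ask whether its confidence parameter can be made smaller still.

The difficulty is that the reward is also concave at the contexts that have not yet arrived. Those constraints affect its distribution at the current context, and the decision maker cannot condition on them.

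This paper determines what the unseen constraints cost. We show that $O(n)$ of them can move a coefficient by order $\sqrt n$ prior standard deviations, in a direction fixed by one further context. A transport argument shows that they cannot do much more. These two facts give lower and upper regret bounds that match up to logarithms, and the lower bounds hold even when the contexts arrive in uniformly random order. For one fixed prior with three basis functions and a linear-times-Matérn kernel, the results are as follows.

| Concavity information | Algorithm | Regret |
|---|---|---|
| Given in advance | CSGP-UCB | $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ |
| Sequential | Best possible | $\widetilde\Theta(T^{(\nu+2d)/(2\nu+2d)})$ |
| Sequential | CSGP-UCB, any confidence parameter | $\Omega(T)$ |

## 2 BACKGROUND

### 2.1 Concave Spline Gaussian Processes

Let $J\ge3$ and $m=J-2$. Let $M_1,\dots,M_m$ be the M-splines of some order at most four, with equally spaced knots on $[0,1]$. The C-splines of Meyer (2008) are $C_j(a)=\int_0^a\int_0^uM_j$. Each $M_j$ is a probability density, and their average is symmetric about $1/2$ and bounded by $4$. Writing $\bar C=m^{-1}\sum_jC_j$, we therefore have

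$$0\le C_j,\,C_j'\le1,\qquad (a-\tfrac12)_+\le\bar C(a)\le\tfrac a2,\qquad \bar C'(0)=0,\quad \bar C'(1)=1,\quad 0\le\bar C''\le4. \tag{1}$$

The CSGP model is

$$f(a,x)=\sum_{j=1}^mC_j(a)\beta_j(x)+a\,\beta_{J-1}(x)+\beta_J(x).$$

Under the prior $\Pi$, the $\beta_j$ are independent GPs with means $\mu_j$ and kernels $k_j$. We write $\mu_f$ and $k_f$ for the induced mean and kernel of $f$. We call $\Pi$ *regular* if $|\mu_f|\le1$, $k_f\le1$, and $\mu_j\le0$ for $j\le m$. The last condition says that the prior mean obeys the constraints.

### 2.2 Sequential Concavity Information

A list of contexts $X=(x_1,\dots,x_T)$ is fixed in advance and hidden from the decision maker. Define

$$\mathcal C_t=\{\beta_j(x_t)\le0\text{ for all }j\le m\},\qquad \mathcal C(X)=\bigcap_{t\le T}\mathcal C_t,\qquad L(X)=\log\frac1{\Pi(\mathcal C(X))}.$$

In round $t$ the decision maker sees $x_t$ and is told that $\mathcal C_t$ holds. It chooses $a_t\in[0,1]$ and observes $y_t=f(a_t,x_t)+\epsilon_t$, with independent $N(0,1)$ noise. The regret is $R_T=\sum_t\{\max_af(a,x_t)-f(a_t,x_t)\}$.

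Since the information received is true, $f$ has law $\Pi_X=\Pi(\cdot\mid\mathcal C(X))$. We denote expectation under this law by $\mathbb E_X$. To fix the scale of the rewards, call $X$ *admissible* if $L(X)<\infty$ and $|\mathbb E_Xf(a,x_t)|\le1$ for all $a$ and $t$. We study

$$\mathfrak R_T(\Pi)=\inf_{\text{algorithms}}\ \sup_{X\text{ admissible}}\mathbb E_XR_T,$$

where algorithms may be randomized and may depend on $\Pi$ and $T$. Throughout, $T\ge4$, and $\lesssim$ hides absolute constants unless stated otherwise.

### 2.3 Information Gain and CSGP-UCB

Let $\gamma_n=\sup\frac12\log\det(I+K)$, where $K$ ranges over the Gram matrices of $k_f$ at $n$ points, with repetitions allowed. This sequence is nondecreasing and subadditive, and $\gamma_n\le\frac n2\sup k_f$.

CSGP-UCB maximizes $\kappa_t(a)+\alpha_t(a)^{1/2}\sigma_t(a)$. Here $\kappa_t$ is the mean or median of $f(a,x_t)$ given the data and $\mathcal C_1,\dots,\mathcal C_t$. The width $\sigma_t$ is the untruncated posterior standard deviation, and $\alpha_t$ is a confidence parameter.

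Proposition 3 of Li and Laber states that $R_T=\widetilde O(\sqrt{T\gamma_T})$ with probability $1-\delta$. They do not write down a joint law, and their proof adds failure probabilities computed under a different conditioning in each round. The argument does establish two things.

First, it bounds by $\delta$ the unconditional probability that the regret is large *and* $\mathcal C(X)$ holds. This is uninformative once $\Pi(\mathcal C(X))\le\delta$, and for a centered nondegenerate prior $\Pi(\mathcal C_1)$ is already $2^{-m}$. Replacing $\delta$ by $\delta e^{-L(X)}$ gives a valid bound under $\Pi_X$, of order

$$\widetilde O\Big(\sqrt{T\gamma_T\,(1+L(X))}\Big). \tag{2}$$

Second, if $X$ is announced in advance, the algorithm can condition on $\mathcal C(X)$ from the first round. That posterior is correct and is still a truncated Gaussian, so their argument gives $\widetilde O(\sqrt{T\gamma_T})$.

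## 3 RELATED WORK

Kandasamy et al. (2019) and Scarlett (2018) also analyze GP bandits on events that encode structural assumptions. Li and Laber note that conditioning inflates the bounds in those papers, and they aim to avoid this. Misspecified priors and models are treated by Russo and Van Roy (2014), Neiswanger and Ramdas (2021), and Bogunovic and Krause (2021). In our problem the prior is correct and every constraint is eventually revealed. We know of no earlier lower bound on the cost of this delay.

For rewards of bounded RKHS norm, Scarlett et al. (2017) prove the Matérn lower bound $T^{(\nu+d)/(2\nu+d)}$, and Ma and Scarlett (2026) prove $\widetilde\Omega(\sqrt{T\gamma_T})$ for general kernels. Like Ma and Scarlett, we pass from information gain to effective dimension. Our lower bounds are polynomially larger than $\sqrt{T\gamma_T}$ because of the unseen constraints. Akhavan et al. (2024) obtain minimax rates for convex losses that are Hölder in the context. Our reduction to many two-point tests follows the usual pattern for such problems (Rigollet and Zeevi, 2010).

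Our constructions use two known probabilistic effects. Conditioning a Gaussian process on a thin window size-biases its law (Kac and Slepian, 1959). Adding sign constraints pushes the marginals of a truncated normal away from the boundary (Zhou et al., 2024).

Our algorithm is assembled from existing tools. These are the reduction from bandits to online regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2021), the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and one-dimensional convex exploration (Bubeck et al., 2015; Bubeck and Eldan, 2016). The step specific to our setting is Lemma 2, which controls the effect of an unknown truncation.

## 4 REGRET UNDER SEQUENTIAL CONCAVITY INFORMATION

### 4.1 Product Priors

Our main lower bounds use a product of a linear kernel and a base kernel. Let $k_0\le1/(3m)$ be a continuous, strictly positive definite kernel on $[0,1]^d$. A context is

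$$x=(z_0,z_1,z_2,z_3,u)\in[0,1]\times[-1,1]^3\times[0,1]^d.$$

With independent centered GPs $G_{jp}$ of kernel $k_0$, the *product prior* is

$$\beta_j(x)=-\frac{z_0}m+\sum_{p=1}^3z_pG_{jp}(u)\quad(j\le m),\qquad\beta_{J-1}(x)=\frac{z_0}2,\qquad\beta_J(x)=0. \tag{3}$$

It is regular by (1). Its information gain satisfies $\gamma_n\le3m\gamma_n^0$, where $\gamma^0_n$ is the information gain of $k_0$. Indeed, a Gram matrix of $k_f$ is a sum of $3m$ matrices $DKD$, where $K$ is a Gram matrix of $k_0$ and $D$ is a diagonal contraction.

### 4.2 Effect of Unseen Constraints

The first lemma shows how far constraints can move the reward. All proofs are in the supplementary material.

**Lemma 1.** *Let $G_1,G_2,G_3$ be independent centered GPs with kernel $k_0$. Suppose the Gram matrix of $u_1,\dots,u_r$ is at least $\tau^2I$, where $\tau>0$. Let $b>0$ and $n\ge1$. There are points $u_{il}$ $(i\le r,\ l\le n)$ and $\varepsilon\in(0,1)$ such that, for every $\omega\in\{\pm1\}^r$, the event*

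$$|G_1(u_i)|\le b,\qquad G_2(u_i)\le\omega_iG_1(u_i),\qquad0\le G_3(u_{il})\le\varepsilon G_2(u_{il})\qquad\text{for all }i,l \tag{4}$$

*has positive probability. Conditionally on this event,*

$$\frac1r\sum_{i=1}^r\mathbb E\,|G_1(u_i)-\omega_ib|\le\frac{2b}n\Big(\frac{b^2}{\tau^2}+2\Big).$$

The last group of constraints weights the law by approximately $\prod_iG_2(u_i)_+^n$, which pushes $G_2$ upward. The middle constraint passes the push to $G_1$ with sign $\omega_i$. Thus $G_1(u_i)$ is close to $\omega_ib$ even when $b$ is of order $\tau\sqrt n$, and only one constraint reveals $\omega_i$.

The second lemma is a converse. Let $\mathcal G=\{0,1/T,\dots,1\}$, $Z=\mathcal G\times\{x_1,\dots,x_T\}$, and

$$\Lambda(X)=\min\{mT,\ L(X)\}.$$

**Lemma 2.** *Let $\Pi$ be regular and $X$ admissible. On an extension of the probability space, $f\sim\Pi_X$ can be written on $Z$ as $f=\mu_f+h+\rho$, where*

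$$\mathbb E\|h\|_{k_f}^2\le4\Lambda(X)+4\gamma_T,\qquad\mathbb E\max_Z\rho^2\lesssim\frac{\gamma_T\log T}T.$$

*Here $\|\cdot\|_{k_f}$ is the RKHS norm of $k_f$ restricted to $Z$.*

### 4.3 Algorithm

Lemma 2 suggests covering the unknown shift $h$ by inflating the prior. Fix an integer $q\ge1$. Let $\hat\mu_t$ and $\hat v_t$ be the posterior mean and variance of a centered, untruncated GP with kernel $qk_f$, fitted with unit noise variance to the residuals $y_i-\mu_f(a_i,x_i)$ for $i<t$. Our forecast is

$$\hat f_t(a)=\mu_f(a,x_t)+\frac{\hat\mu_t(a,x_t)}{1+\hat v_t(a,x_t)}. \tag{5}$$

Concavity enters through the choice of action. The next lemma is a version of known results on one-dimensional convex bandits, in a form that needs no bound on the rewards.

**Lemma 3.** *Let $\eta>0$ and $N_T=3+2\log_2T$. For every $\hat g:\mathcal G\to\mathbb R$ there is a distribution $p$ on $\mathcal G$ such that every concave $g$ satisfies*

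$$\max_{\mathcal G}g-\mathbb E_pg\le\frac{3N_T}\eta+26\eta\,\mathbb E_p(g-\hat g)^2. \tag{6}$$

The distributions satisfying (6) form a compact convex set. In round $t$, our algorithm takes the element of least Euclidean norm for $\hat g=\hat f_t$ and draws $a_t$ from it.

### 4.4 Regret Analysis

**Proposition 1.** *Let $\Pi$ be regular, $\Lambda\ge1$ and $q\ge1$. Put $H=1+\gamma_{qT}+\Lambda/q$ and $\eta=\sqrt{T/H}$. For every admissible $X$ with $\Lambda(X)\le\Lambda$, the algorithm satisfies*

$$\mathbb E_XR_T\lesssim\sqrt{TH}\,\log T.$$

*In particular, if $\gamma\ge\max\{1,\gamma_T\}$ and $q=\lceil\sqrt{\Lambda/\gamma}\,\rceil$, then*

$$\mathbb E_XR_T\lesssim\sqrt{T\gamma}\,\Big(1+\frac\Lambda\gamma\Big)^{1/4}\log T. \tag{7}$$

The choice $\Lambda=mT$ is valid for every list. Compared with (2), the inflation factor falls from $(1+L)^{1/2}$ to $(1+\min\{mT,L\}/\gamma)^{1/4}$.

Our main result is that Proposition 1 is sharp up to logarithms for every base kernel.

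**Proposition 2.** *Let $\Pi$ be any fixed product prior, and let $\Gamma_T=\min_{q\in\mathbb N}\{\gamma_{qT}+T/q\}$. For all sufficiently large $T$,*

$$\sqrt{\frac{T\,\Gamma_T}{\log T}}\ \lesssim\ \mathfrak R_T(\Pi)\ \lesssim\ \sqrt{T\,\Gamma_T}\,\log T,$$

*with constants depending only on $J$.*

We can also identify the best guarantee that depends on the prior only through $J$ and $\gamma_T$.

**Proposition 3.** *Let $J\ge3$, $T\ge24000$ and $1\le\gamma\le T/J$. Then*

$$(J\gamma)^{1/4}T^{3/4}\ \lesssim\ \sup_{\Pi\text{ regular},\ \gamma_T\le\gamma}\mathfrak R_T(\Pi)\ \lesssim\ (J\gamma)^{1/4}T^{3/4}\log T.$$

Both lower bounds remain valid if the list is shuffled uniformly at random before it is presented. The hard instances satisfy $\mathbb E_XR_T^2\le4T^2$. Taking $\delta=T^{-2}$ therefore shows that the lower bounds also apply, up to logarithms, to high-probability guarantees with logarithmic dependence on $1/\delta$.

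## 5 EXAMPLES

### 5.1 Matérn Base Kernels

Let $k_0$ be a Matérn kernel of smoothness $\nu>0$. Janz et al. (2026) show that $\gamma_n^0\asymp n^{d/(2\nu+d)}$. Evaluating at $a=1$ and $(z_1,z_2,z_3)=(1,0,0)$ gives $\gamma_n\ge\gamma_n^0/4$, so $\gamma_n$ has the same order. The minimum defining $\Gamma_T$ is attained at $q\asymp T^{\nu/(\nu+d)}$, and hence

$$\Gamma_T\asymp T^{d/(\nu+d)},\qquad\mathfrak R_T(\Pi)=\widetilde\Theta\big(T^{(\nu+2d)/(2\nu+2d)}\big).$$

This is the usual Matérn rate with $d$ replaced by $2d$. For a Gaussian base kernel, $\Gamma_T$ is polylogarithmic and $\mathfrak R_T(\Pi)=\widetilde\Theta(\sqrt T)$.

### 5.2 Stationary Gaussian Kernels

Suppose a fixed regular prior gives positive probability to the constraints holding at all contexts simultaneously. Then $L(X)$ is bounded, and (7) recovers $\widetilde O(\sqrt{T\gamma_T})$ with a constant that depends on the prior. That constant can be large even for the Gaussian kernels used by Li and Laber.

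**Proposition 4.** *There is an absolute constant $J_0$ such that the following holds for $J\ge J_0$ and $1\le\gamma\le T/J$. There is a regular prior with contexts in $[0,1]$, centered curvature coefficients and one Gaussian kernel shared by all coefficients, for which $\gamma_T\le\gamma$ and*

$$\mathfrak R_T(\Pi)\gtrsim\sqrt{JT\gamma}.$$

*The lists used in this lower bound satisfy $L(X)\le J^2\gamma$.*

The amplitude and length-scale of this kernel depend on $J$, $\gamma$ and $T$. Taking $\Lambda=J^2\gamma$ shows that the dependence of (7) on $L(X)$ is also sharp.

### 5.3 Behavior of CSGP-UCB

Enlarging the confidence parameter does not repair CSGP-UCB.

**Proposition 5.** *Let $\Pi$ be any fixed product prior with $J=3$. For all sufficiently large $T$ there is an admissible list on which CSGP-UCB, with any sequence of confidence parameters, satisfies*

$$\Pr\{R_T\ge cT\}\ge c,$$

*where $c>0$ is an absolute constant.*

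With a Gaussian base kernel, $\gamma_T$ is polylogarithmic and the sample paths meet the smoothness condition of Li and Laber. Their Proposition 3 therefore fails under $\Pi_X$. For the same prior, the algorithm of Section 4.3 has regret $\widetilde O(\sqrt T)$.

## 6 DISCUSSION

Conditioning on concavity preserves the GP-UCB rate when the constrained contexts are known in advance. When they arrive sequentially, the optimal regret can be polynomially larger, and we have determined it up to logarithmic factors.

Our lower bounds concern the worst case over feasible sets. The hard lists contain nearly coincident contexts and make $\Pi(\mathcal C(X))$ very small, and Proposition 1 shows that a small probability is necessary for any polynomial loss. The results therefore do not conflict with the empirical gains reported by Li and Laber.

It remains open to close the logarithmic gaps. It would also be useful to know whether one algorithm can attain (7) with $\Lambda=\Lambda(X)$ without being given a bound on $L(X)$.

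---

# Supplementary Material

## A Results Used from the Literature

**(F1) Transport** (Talagrand, 1996). Let $w$ be a standard Gaussian vector conditioned on an event of probability $e^{-L}$. It can be coupled with a standard Gaussian vector $w'$ so that $\mathbb E|w-w'|^2\le2L$.

**(F2) Truncated Gaussians.** If the event in (F1) is convex, then $\mathbb E\exp\langle v,w-\mathbb Ew\rangle\le\exp(|v|^2/2)$ for all $v$. This follows from Prékopa's theorem, as in the proof of Proposition 1 of Li and Laber.

**(F3) Online regression** (Vovk, 2001; Azoury and Warmuth, 2001). Write $\tilde y_t=y_t-\mu_f(a_t,x_t)$, and let $K_T$ be the Gram matrix of the points played. For every data sequence and every $h$ in the RKHS, the forecasts (5) satisfy

$$\sum_t(y_t-\hat f_t(a_t))^2\le\sum_t(\tilde y_t-h(a_t,x_t))^2+\frac{\|h\|_{k_f}^2}q+\big(\max_t\tilde y_t^2\big)\log\det(I+qK_T).$$

**(F4) Restricted invertibility** (Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$). An $N\times N$ matrix $S$ with $0\preceq S\preceq I$ has a principal submatrix of size $\lfloor\operatorname{tr}S/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}S/(4N)$.

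## B Proofs for the Effect of Unseen Constraints

### B.1 Proof of Lemma 1

Let $E_\omega$ be the event defined by the first two groups of constraints in (4). Take the $u_{il}$ distinct, so that $(G_3(u_{il}))_{i,l}$ has a density $\varphi$. This density is continuous and maximal at zero.

Given $G_1$ and $G_2$, consider the probability of the third group of constraints divided by $\varepsilon^{rn}\varphi(0)$. It is at most

$$W=\prod_{i,l}G_2(u_{il})_+,$$

and it converges to $W$ as $\varepsilon\to0$. By dominated convergence, it also converges in $L^1$. Next let $u_{il}\to u_i$. Continuity of $k_0$ and Hölder's inequality give $W\to W_0=\prod_iG_2(u_i)_+^n$ in $L^1$.

The vector $(G_1(u_i),G_2(u_i))_i$ has a positive density, so $\mathbb E[1_{E_\omega}W_0]>0$. Hence (4) has positive probability for suitable points and small $\varepsilon$. In the iterated limit, the conditional law of

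$$A_i=\omega_iG_1(u_i)/b,\qquad B_i=G_2(u_i)/b\qquad(i\le r)$$

converges in total variation to the law $P$ with density proportional to

$$e^{-Q(A,B)}\prod_iB_i^n\,1\{0\le B_i\le A_i\le1\}.$$

Here $Q$ is the sum of the two Gaussian exponents. The eigenvalue assumption gives $0\le Q\le rb^2/\tau^2$ on the support.

Let $P_0$ be the law obtained by deleting the factor $e^{-Q}$. Then $dP/dP_0\le e^{rb^2/\tau^2}$. Under $P_0$ the $B_i$ are independent $\mathrm{Beta}(n+1,2)$ variables, so

$$\mathbb E_{P_0}B_i^{-n/2}=\frac{4(n+1)}{n+4}<4.$$

Since $1-A_i\le1-B_i\le\log(1/B_i)$, Jensen's inequality gives

$$\frac n2\sum_i\mathbb E_P(1-A_i)\le\log\mathbb E_P\prod_iB_i^{-n/2}\le r\Big(\frac{b^2}{\tau^2}+\log4\Big).$$

On the event (4), $|G_1(u_i)-\omega_ib|=b(1-A_i)$ is bounded, so its conditional expectation converges too. There are finitely many $\omega$, and $\log4<2$. We may therefore fix first the points and then $\varepsilon$ so that the claim holds for all $\omega$. ∎

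### B.2 Proof of Lemma 2

The finitely many variables $\beta_j(x_t)$ are affine functions of a standard Gaussian vector $w$. Thus $f=\mu_f+\langle\psi,w\rangle$ on $Z$, where $\psi$ is a feature map for $k_f$. Under $\Pi_X$, the vector $w$ is conditioned on an intersection of at most $mT$ half-spaces. Each half-space contains the origin because $\mu_j\le0$.

We first couple $w$ with a standard Gaussian vector $w'$ so that

$$\mathbb E|w-w'|^2\le2\Lambda(X). \tag{8}$$

If $L(X)\le mT$, use (F1). Otherwise let $U$ be the span of the normals of the half-spaces, so that $\dim U\le mT$. The component of $w$ orthogonal to $U$ is standard Gaussian and independent of the component $w_U$. Give $w'$ the same orthogonal component, and draw $w'_U$ independently. Along each ray in $U$, the conditioning truncates the radius from above. Hence $\mathbb E|w_U|^2\le\dim U$, and $\mathbb E|w-w'|^2\le2\dim U$. This proves (8).

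Next set $V_0=I$ and $V_i=V_{i-1}+\psi_i\psi_i^\top$, where $\psi_i$ maximizes $\psi^\top V_{i-1}^{-1}\psi$ over the features of $Z$. The maximal values $v_i\in[0,1]$ are nonincreasing, and

$$\sum_{i\le T}\log(1+v_i)=\log\det V_T\le2\gamma_T.$$

Since $v\log2\le\log(1+v)$ on $[0,1]$, every feature of $Z$ satisfies

$$|V_T^{-1}\psi|^2\le\psi^\top V_T^{-1}\psi\le v_T\le3\gamma_T/T.$$

Define $\rho=\langle\psi,V_T^{-1}w'\rangle$ and $h=\langle\psi,\,w-w'+(I-V_T^{-1})w'\rangle$. The values of $\rho$ are at most $T(T+1)$ centered Gaussians, each with variance at most $3\gamma_T/T$. This gives the bound on $\rho$. Finally,

$$\mathbb E|(I-V_T^{-1})w'|^2\le\operatorname{tr}(I-V_T^{-1})\le\log\det V_T\le2\gamma_T,$$

which together with (8) gives the bound on $h$. ∎

## C Upper Bound Proofs

### C.1 Proof of Lemma 3

**Concave forecasts.** Suppose first that $\hat g$ is concave, with maximizer $b\in\mathcal G$. Put $\Delta(a)=\hat g(b)-\hat g(a)$. Let $\mathcal D$ consist of $b$ and the points $b\pm2^i/T$, $i\ge0$, that lie in $[0,1]$. Then $|\mathcal D|\le N_T$.

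Set $p(a)=1/(N_T+\eta\Delta(a))$ on $\mathcal D\setminus\{b\}$, and put the remaining mass on $b$. Then $p(b)\ge1/N_T$ and $\mathbb E_p\Delta\le N_T/\eta$.

Let $g$ be concave with maximizer $a^*\in\mathcal G$. Write $e=g-\hat g$ and $\theta=g(a^*)-\hat g(b)$. We claim that

$$5|e(a)|\ge\theta+\Delta(a)\quad\text{for some }a\in\mathcal D. \tag{9}$$

If $a^*\in\mathcal D$, this follows from $e(a^*)=\theta+\Delta(a^*)$. Otherwise assume by symmetry that $a^*>b$, and choose $\lambda=2^i/T$ with $2\lambda\le a^*-b<4\lambda$. Put $a'=b+\lambda$ and $a''=b+2\lambda$. Concavity and $g(a^*)\ge g(a')$ give $g(a'')\ge\frac23g(a')+\frac13g(a^*)$. Using $\Delta(a')\le\Delta(a'')$, we obtain

$$\theta\le3e(a'')-2e(a')-3\Delta(a'')+2\Delta(a')\le5\max\{|e(a')|,|e(a'')|\}-\Delta(a'').$$

So (9) holds at $a'$ or at $a''$.

If $\theta\ge N_T/\eta$, the point in (9) gives

$$\mathbb E_pe^2\ge\frac{(\theta+\Delta(a))^2}{25(N_T+\eta\Delta(a))}\ge\frac\theta{25\eta}.$$

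In all cases, then, $\theta\le N_T/\eta+25\eta\,\mathbb E_pe^2$. Also $-\mathbb E_pe\le\eta\,\mathbb E_pe^2+1/(4\eta)$. The left side of (6) equals $\theta+\mathbb E_p\Delta-\mathbb E_pe$, so (6) follows.

**General forecasts.** By compactness, it suffices to satisfy (6) for any finite family of concave functions. By the minimax theorem, it then suffices to satisfy (6) on average over any given distribution on that family. The mean $\bar g$ of this distribution is concave, and

$$\mathbb E(g(a)-\hat g(a))^2\ge\mathbb E(g(a)-\bar g(a))^2\quad\text{for each }a.$$

The distribution $p$ constructed above for $\bar g$ therefore works. ∎

### C.2 Proof of Proposition 1

By admissibility and (F2), each value of $f$ on $Z$ has mean in $[-1,1]$ and is sub-Gaussian with variance proxy one. Therefore

$$\mathbb E\max_Zf^2\lesssim\log T,\qquad\mathbb E\max_t\tilde y_t^2\lesssim\log T.$$

Repeating each played point $q$ times shows that $\log\det(I+qK_T)\le2\gamma_{qT}$.

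Apply (F3) with the function $h$ of Lemma 2, for which $\tilde y_t-h(a_t,x_t)=\rho(a_t,x_t)+\epsilon_t$. The noise $\epsilon_t$ is independent of $f$, $\rho$, $\hat f_t$ and $a_t$. On taking expectations, the cross terms vanish and the terms $\epsilon_t^2$ cancel. This leaves

$$\mathbb E\sum_t\big(f(a_t,x_t)-\hat f_t(a_t)\big)^2\lesssim\gamma_T\log T+\frac{\Lambda+\gamma_T}q+\gamma_{qT}\log T\lesssim H\log T. \tag{10}$$

We next bound the loss from using the grid. Let $g$ be concave on $[0,1]$ with maximizer $a^*$, and assume by symmetry that $a^*\ge1/2$. The largest grid point $a\le a^*$ is at least $1/4$. Concavity gives

$$g(a^*)-g(a)\le(a^*-a)\,\frac{g(a)-g(0)}a\le\frac8T\max_{\mathcal G}|g|.$$

Apply this and (6) to $g=f(\cdot,x_t)$, sum over $t$, and use (10). We obtain

$$\mathbb E_XR_T\lesssim\sqrt{\log T}+\frac{T\log T}\eta+\eta H\log T\lesssim\sqrt{TH}\,\log T.$$

For the stated choice of $q$, subadditivity gives $H\le1+q\gamma+\Lambda/q\le2\gamma+2\sqrt{\gamma\Lambda}$. This proves (7). ∎

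## D Lower Bound Proofs

### D.1 Reduction to Testing

Let $g_+$ and $g_-$ be continuous on $[0,1]$, and write $\operatorname{gap}_\pm=\max g_\pm-g_\pm$. For $\omega\in\{\pm1\}^r$, let $X_\omega$ be a list of $T$ contexts with $L(X_\omega)<\infty$. Suppose it consists of:

- $n$ copies of each of the *test contexts* $\xi_1,\dots,\xi_r$;
- $r$ *link contexts*, the $i$th of which is determined by $\omega_i$;
- any further contexts.

Only the link contexts may depend on $\omega$.

**Lemma 4.** *Suppose $\operatorname{gap}_++\operatorname{gap}_-\ge s$ on $[0,1]$. Suppose also that, for some $\Delta>0$ and every $\omega$,*

*(a) $\sum_i\mathbb E_{X_\omega}\|f(\cdot,\xi_i)-\Delta g_{\omega_i}\|_\infty\le s\Delta r/64$, and*

*(b) $\mathbb E_{X_\omega}\|f(\cdot,x)\|_\infty^2\le r/(256T)$ for every $x$ in $X_\omega$.*

*Then the lists are admissible. For every algorithm, some $X_\omega$ presented in uniformly random order gives expected regret at least $s\Delta rn/16$.*

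*Proof.* Admissibility follows from (b). Draw $\omega$ uniformly, and note that $\Pi_{X_\omega}$ does not depend on the order of the list. Put $T'=\lfloor T/2\rfloor$, and let $\mathcal I$ be the set of indices whose link context appears after round $T'$.

Condition on the order, on the algorithm's random seed, and on $(\omega_i)_{i\notin\mathcal I}$. The first $T'$ contexts are now fixed, and the first $T'$ actions are functions of $Y=(y_1,\dots,y_{T'})$. The remaining signs are independent and uniform. Comparing the law of $Y$ given $f$ with pure noise, we get

$$\sum_{i\in\mathcal I}\mathrm I(\omega_i;Y)\le\mathrm I(\omega_{\mathcal I};Y)\le\frac12\sum_{t\le T'}\mathbb Ef(a_t,x_t)^2\le\frac r{512}.$$

Let $d_i$ be the total variation distance between the laws of $Y$ given $\omega_i=1$ and given $\omega_i=-1$. Pinsker's inequality gives $d_i^2\le2\,\mathrm I(\omega_i;Y)$. By Cauchy–Schwarz, $\sum_{i\in\mathcal I}d_i\le r/16$.

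Call a round $t\le T'$ *early* if it presents one of the $n$ copies of some $\xi_i$ with $i\in\mathcal I$. In an early round,

$$\mathbb E\operatorname{gap}_{\omega_i}(a_t)\ge s(1-d_i)/2.$$

Over the random order, the expected number of early rounds is

$$rn\,\frac{T'(T-T')}{T(T-1)}\ge\frac{rn}4.$$

The expected sum of $\Delta\operatorname{gap}_{\omega_i}(a_t)$ over the $rn$ test rounds is therefore at least

$$\frac{s\Delta}2\Big(\frac{rn}4-\frac{rn}{16}\Big)=\frac{3s\Delta rn}{32}.$$

Replacing $\Delta g_{\omega_i}$ by $f(\cdot,\xi_i)$ changes the regret of a round by at most twice their uniform distance. By (a), the expected total change is at most $s\Delta rn/32$. The other rounds have nonnegative regret, so the claimed bound holds on average over $\omega$, and hence for some $\omega$. ∎

### D.2 A Bound for Product Priors

**Lemma 5.** *Let $\Pi$ be a product prior. Suppose there are $r\le T/12000$ points whose Gram matrix under $k_0$ is at least $\tau^2I$, where $\tau>0$. Then*

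$$\mathfrak R_T(\Pi)\gtrsim\min\big\{\sqrt{rT},\ m\tau T^{3/2}/\sqrt r\big\}.$$

*Proof.* Set

$$n=\Big\lfloor\frac T{4r}\Big\rfloor\ge3000,\qquad\Delta=\min\Big\{\frac1{16}\sqrt{\frac rT},\ \frac{m\tau\sqrt n}{40}\Big\},\qquad b=\frac\Delta m.$$

Take $u_{il}$ and $\varepsilon$ from Lemma 1. The list contains the following contexts.

| Context | Constraint for each $j\le m$ | Copies |
|---|---|---|
| Test: $\xi_i=(\Delta,1,0,0,u_i)$ | $G_{j1}(u_i)\le b$ | $n$ |
| $(\Delta,-1,0,0,u_i)$ | $G_{j1}(u_i)\ge-b$ | 1 |
| Link: $(0,-\omega_i,1,0,u_i)$ | $G_{j2}(u_i)\le\omega_iG_{j1}(u_i)$ | 1 |
| $(0,0,0,-1,u_{il})$ | $G_{j3}(u_{il})\ge0$ | 1 |
| $(0,0,-\varepsilon,1,u_{il})$ | $G_{j3}(u_{il})\le\varepsilon G_{j2}(u_{il})$ | 1 |

This makes $r(3n+2)\le T$ contexts. Pad the list with contexts having $z_0=\dots=z_3=0$. Then $\mathcal C(X_\omega)$ is exactly the event (4) for each $j\le m$.

At a test context, $\beta_j\in[-2b,0]$ for $j\le m$, so (1) gives $\|f(\cdot,\xi_i)\|_\infty\le\Delta$. Thus (b) holds there. At all other contexts, multiply $(z_0,\dots,z_3)$ by a common small positive number. Since (3) is linear in these coordinates, the constraints are unchanged, and (b) holds once the number is small enough.

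Take $g_+(a)=a/2$ and $g_-(a)=a/2-2\bar C(a)$. By (1) and $g_-(0)=0$,

$$\operatorname{gap}_+(a)+\operatorname{gap}_-(a)\ge\frac{1-a}2+\Big(\frac{3a}2-1\Big)_+\ge\frac16.$$

Moreover,

$$f(a,\xi_i)-\Delta g_{\omega_i}(a)=\sum_{j\le m}C_j(a)\{G_{j1}(u_i)-\omega_ib\}.$$

Since $b^2/\tau^2\le n/1600$, Lemma 1 bounds the left side of (a) by

$$r\Delta\Big(\frac1{800}+\frac4n\Big)\le\frac{r\Delta}{384}.$$

So (a) holds with $s=1/6$. As $rn\ge T/8$, Lemma 4 gives $\mathfrak R_T(\Pi)\gtrsim\Delta T$, which is the claim. ∎

### D.3 Proof of Proposition 2

Constants in this proof may depend on $m$. Since $\gamma_n\to\infty$, we may assume $\gamma_{T^2}\ge1$. Then $\Gamma_T\ge1$, and the upper bound is Proposition 1 with $\Lambda=mT$.

For the lower bound, let $q$ be the least positive integer with $\gamma_{qT}\ge T/q$. We have $2\le q\le T$, because $\gamma_T\le T/2$ and $\gamma_{T^2}\ge1$. By minimality,

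$$\Gamma_T\le\frac{2T}{q-1}\le\frac{4T}q. \tag{11}$$

Let $N=qT\le T^2$, and let $K$ be a Gram matrix of $k_0$ attaining $\gamma_N^0\ge T/(3mq)$. Each eigenvalue $\lambda$ of $K$ lies in $[0,N]$, and so

$$\log(1+\lambda)\le\frac\lambda{1+\lambda}\{1+\log(1+N)\}.$$

Hence $S=K(I+K)^{-1}$ has trace at least $D=c_mT/(q\log T)$, for some $c_m\in(0,1)$.

Put $r=\max\{1,\lfloor D/4\rfloor\}$. There are $r$ points whose Gram matrix is at least $\tau^2I$, with $\tau^2=D/(4N)$. When $D\ge4$, this follows from (F4) and $K\succeq S$. When $D<4$, take the largest diagonal entry of $K$.

For large $T$ we have $r\le T/12000$. Also $r\ge D/8$ and $D/r\ge\min\{1,D\}\ge c_m/\log T$. The two terms in Lemma 5 therefore satisfy

$$\sqrt{rT}\gtrsim\frac T{\sqrt{q\log T}},\qquad\frac{\tau T^{3/2}}{\sqrt r}=T\sqrt{\frac D{4qr}}\gtrsim\frac T{\sqrt{q\log T}}.$$

Combining these with (11) finishes the proof. ∎

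### D.4 Proof of Proposition 3

The upper bound is (7) with $\Lambda=mT$.

For the lower bound, take the product prior with $d=1$ and

$$k_0(u,u')=v\exp\{-(u-u')^2/2\ell^2\},\qquad v=\frac\gamma{3mT}.$$

Then $k_f\le\gamma/T$, so $\gamma_T\le\gamma$. Let $r=\lceil\sqrt{J\gamma T}/24000\rceil$, which is at most $T/12000$. For small $\ell$, the Gram matrix of the points $i/r$ is at least $(v/2)I$. Lemma 5 gives

$$\mathfrak R_T(\Pi)\gtrsim\min\{\sqrt{rT},\ T\sqrt{m\gamma/r}\}\gtrsim(J\gamma)^{1/4}T^{3/4}.\qquad∎$$

## E Proofs for the Examples

### E.1 Proof of Proposition 4

Give every coefficient the kernel $v\exp\{-(x-x')^2/2\ell^2\}$, with $v=10^{-4}\gamma/(JT)$. Let the slope $\beta_{J-1}$ have constant mean $\Delta=m\sqrt{2v/\pi}$, and let all other coefficients be centered. This prior is regular, and $\gamma_T\le TJv/2\le\gamma$.

Put $r=\lceil J\gamma/4\rceil$ and $n=\lfloor T/r\rfloor-1$. For $J\ge4$ we have $r\le J\gamma/2\le T/2$, and hence $rn\ge T/3$. The test contexts are $\xi_i=(i-1)/r$. The $i$th link context is $\xi_i$ if $\omega_i=1$, and $\xi_i+\ell\sqrt{2\log2}$ if $\omega_i=-1$. In the second case its correlation with $\xi_i$ is $1/2$. Pad the list with copies of $\xi_1$.

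The $J$ coefficient processes remain independent under $\Pi_{X_\omega}$. As $\ell\to0$, the covariance matrix at the distinct contexts converges to a nonsingular block diagonal matrix. Orthant probabilities and conditional moments converge accordingly.

For standard normals $Z_1,Z_2$ with correlation $1/2$,

$$\Pr\{Z_1,Z_2\ge0\}=\tfrac13,\qquad\mathbb E[Z_1\mid Z_1,Z_2\ge0]=\tfrac98\sqrt{2/\pi},\qquad\mathbb E[Z_1^2\mid Z_1,Z_2\ge0]\le2.$$

The last inequality holds because conditioning a standard planar Gaussian on a cone preserves the law of its radius. Consequently $\mathbb E_{X_\omega}f(\cdot,\xi_i)$ converges uniformly to $\Delta g_{\omega_i}$, where

$$g_+(a)=a-\bar C(a),\qquad g_-(a)=a-\tfrac98\bar C(a).$$

For small $\ell$, we also have $\mathbb E_{X_\omega}(\beta_j-\mu_j)^2\le4v$ at every listed context, and $L(X_\omega)\le mr\log4\le J^2\gamma$.

We now check the hypotheses of Lemma 4. For $\theta\ge1$, the function $a-\theta\bar C(a)$ is maximized at a point $a_\theta$ with $\bar C'(a_\theta)=1/\theta$. Since $0\le\bar C''\le4$, its gap at $a$ is

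$$\theta\int_{a_\theta}^a(\bar C'-1/\theta)\ \ge\ \frac14\int_{a_\theta}^a(\bar C'-1/\theta)\,\bar C''=\frac{(\bar C'(a)-1/\theta)^2}8.$$

Adding the cases $\theta=1$ and $\theta=9/8$ shows that we may take $s=1/1296$.

For (a), let $F=f(\cdot,\xi_i)-\mathbb E_{X_\omega}f(\cdot,\xi_i)$. Independence of the coefficients gives

$$\mathbb E\|F\|_\infty\le\mathbb E|F(0)|+\int_0^1\mathbb E|F'(a)|\,da\le\sqrt v+2\sqrt{Jv}.$$

This is at most $s\Delta/128$ once $J$ exceeds an absolute constant. For small $\ell$, the error in the mean is also at most $s\Delta/128$. Hence (a) holds.

For (b), Minkowski's inequality gives

$$\mathbb E\|f(\cdot,x)\|_\infty^2\le(\Delta+2J\sqrt v)^2\le9J^2v\le\frac r{256T}.$$

Lemma 4 now gives $\mathfrak R_T(\Pi)\gtrsim\Delta T\gtrsim\sqrt{JT\gamma}$. ∎

### E.2 Proof of Proposition 5

Here $m=1$ and $C_1(a)=a^2/2$. Fix a point $u_1$ and put

$$\tau^2=k_0(u_1,u_1),\qquad\zeta=\frac1{\tau\sqrt T},\qquad\Delta=\frac1{100},\qquad n=\lfloor T/4\rfloor.$$

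For large $T$ we have $\zeta\le1$. Apply Lemma 1 with $r=1$, $\omega_1=-1$ and $b=\Delta/\zeta$.

Present the context $\xi=(\Delta,\zeta,0,0,u_1)$ in the first $n$ rounds. Then present contexts imposing the other $2n+2$ inequalities of (4), rescaled and padded as in the proof of Lemma 5. This list is admissible.

Let $\theta=\zeta G_{11}(u_1)$, whose untruncated prior is $N(0,1/T)$. The reward at $\xi$ is

$$f(a,\xi)=\frac{\Delta a}2-\frac{(\Delta-\theta)a^2}2.$$

Under $\Pi_X$ we have $|\theta|\le\Delta$. For large $T$, Lemma 1 gives

$$\mathbb E_X|\theta+\Delta|\le\frac{2\Delta}n(\Delta^2T+2)\le\frac\Delta{500}.$$

Comparing with the case $\theta=-\Delta$ shows that the regret of action $a$ at $\xi$ is at least

$$\Delta(a-\tfrac14)^2-|\theta+\Delta|. \tag{12}$$

In a round $t\le n$, the only constraint known to CSGP-UCB is $\theta\le\Delta$. Its posterior for $\theta$ is $N(\hat\theta_t,v_t)$ truncated above at $\Delta$. With $c_i=a_i^2/2$, the parameters are

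$$v_t=\Big(T+\sum_{i<t}c_i^2\Big)^{-1}\le\frac1T,\qquad\hat\theta_t=v_t\sum_{i<t}c_i(c_i\theta+\epsilon_i).$$

Thus $|\hat\theta_t|\le\Delta/16+|\sum_{i<t}c_i\epsilon_i|/T$. The sum is a martingale with second moment at most $T$. By Chebyshev's inequality, $|\hat\theta_t|\le\Delta/4$ with probability $1-O(1/T)$, however the actions were chosen.

On this event the truncation point exceeds $\hat\theta_t$. The truncated posterior therefore stochastically dominates $\hat\theta_t-\sqrt{v_t}\,|N(0,1)|$. For large $T$, its mean and its median are both at least $-\Delta/2$.

The random part of $f(a,\xi)$ is $a^2\theta/2$, so its standardized posterior law is the same for all $a>0$. The confidence parameter of CSGP-UCB and its choice between mean and median depend on the action only through this standardized functional. Both are therefore constant over $a>0$, and the index has the form

$$\frac{\Delta a}2-\frac{(\Delta-\tilde\theta_t)a^2}2,\qquad\tilde\theta_t=(\text{mean or median of }\theta)+\sqrt{\alpha_tv_t}\ \ge-\frac\Delta2.$$

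This function is strictly increasing on $[0,1/3]$, whatever the value of $\alpha_t\ge0$. Hence $a_t\ge1/3$ on the event above.

By (12), each of the first $n$ rounds has expected regret at least

$$\frac\Delta{144}\big(1-O(1/T)\big)-\frac\Delta{500}\ \ge\ \frac\Delta{250}$$

for large $T$. The total regret of these rounds lies in $[0,2\Delta n]$. It is therefore at least $\Delta n/500$ with probability at least $1/1000$. ∎
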